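\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cZ}{\mathcal Z}

\title{Model Selection of One-Dimensional Gaussian Mixture Models\\ with Unknown and Unequal Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples are needed to count the components of a one-dimensional Gaussian mixture whose variances are unknown and unequal. The true mixture has $k$ components, with $\Delta$-separated means, weights at least $w$ and variances at most one. It is tested against all Gaussian mixtures of lower order. For $k\Delta^2\le1$, we show that $w^{-2}(C/(k\Delta^2))^{4k-4}\log(1/\delta)$ samples suffice for error probability $\delta$, with $C$ an absolute constant. For larger $k$ the cost stops growing with the order: $w^{-2-\eta}e^{C_\eta/\Delta^2}\log(1/\delta)$ samples suffice for every $\eta>0$. One estimator, which uses none of the parameters, attains both bounds. When $w$ is at most a fixed negative power of $k$, we prove lower bounds of the same two forms, with $w^{-2}$ in both. The separation exponent $8k-8$, twice that of a known variance, is also sharp for equal weights. For equal weights, polynomially many samples in $k$ suffice exactly when $\Delta=\Omega(1/\sqrt{\log k})$. Within a factor $\log\log k$ of this threshold, we also recover the order and the means in polynomial time. The main tool is an interpolation theorem for polynomial solutions of the heat equation.
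\end{abstract}

\noindent\textbf{Keywords:} Gaussian mixture models; model-order selection; unequal variances; resolution limit; heat polynomials.

\section{Introduction}

Finite mixtures are the usual description of data drawn from several sub-populations, and the Gaussian mixture model (GMM) is the one most often fitted. On the real line, an observation follows
\begin{equation}\label{eq:model}
X\sim P=\sum_{i=1}^k w_i\,\cN(\mu_i,v_i),\qquad w_i>0,\quad \sum_{i=1}^kw_i=1 .
\end{equation}
In applications the weights $w_i$, the means $\mu_i$, the variances $v_i$ and the model order $k$ are typically all unknown.

Parameter estimation is well understood when $k$ is fixed. Kalai, Moitra and Valiant \cite{KMV,MV} used the heat equation to show that a combination of $N$ Gaussian densities changes sign at most $2N-2$ times, and deduced polynomial learnability. Sharp rates were obtained by Hardt and Price \cite{HP} for two components and by Wu and Yang \cite{WY} for a common variance. The same count of sign changes underlies the solution of the Ho--Nguyen conjecture \cite{ZZ} and the separation-dependent rates of Nguyen, Le, Rinaldo and Ho \cite{NLRH} for unequal variances.

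Less is known when there are many overlapping components. Regev and Vijayaraghavan \cite{RV} treat separations that exceed the standard deviations. For equal weights and a known common variance on the line, polynomially many samples in $k$ suffice down to a separation of order $1/\sqrt{\log k}$, and no further \cite{Moitra,MV}. Qiao et al.\ \cite{Qiao} extended this picture to low dimensions. They left open the case of general Gaussians, even in one dimension.

For the model order itself, Liu and Zhang \cite{LZ} showed that, with a known common variance and fixed $k$, testing $k$ against $k-1$ components at separation $\Delta$ takes on the order of $\Delta^{-(4k-4)}$ samples. Gassiat and Naulet \cite{GN} made this uniform in $k$. For $k\Delta^2\le1$, minimum weight $w$ and error probability $\delta$, their rate corresponds to the sample size
\begin{equation}\label{eq:known}
\frac{\log(1/\delta)}{w^2}\Big(\frac{\Theta(1)}{k\Delta^2}\Big)^{2k-2}.
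\end{equation}
Both works divide the characteristic function by that of the noise and then estimate the rank of a Hankel matrix or Toeplitz operator. With unequal variances there is no common factor to divide by, and the rank structure is lost. Liu and Zhang list this case among the limitations of their analysis. The purpose of this paper is to treat it for all values of $k$ at once.

\subsection{Problem Setting and Main Contributions}

Let $k\ge2$, $0<\Delta\le1$, $0<w\le1/k$ and $0<\delta\le1/4$. Define
\[
\cP^{(k)}_{\Delta,w}=\Big\{\sum_{i=1}^kw_i\,\cN(\mu_i,v_i):\ \min_{i\ne j}|\mu_i-\mu_j|\ge\Delta,\ \ w_i\ge w,\ \ 0<v_i\le1\Big\}.
\]
The condition $v_i\le1$ only fixes the unit of length. The means are not bounded, and the variances are not bounded from below. Let $\cQ^{(j)}$ be the class of all GMMs with at most $j$ components, with no restriction on any parameter. Following \cite{LZ}, consider the minimax testing risk
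\[
\mathcal R_n=\inf_\psi\Big[\sup_{Q\in\cQ^{(k-1)}}\E_{Q^{\otimes n}}[\psi]+\sup_{P\in\cP^{(k)}_{\Delta,w}}\E_{P^{\otimes n}}[1-\psi]\Big].
\]
The \emph{sample complexity} $n^*$ is the least $n$ with $\mathcal R_n\le\delta$. We prove the following, where $b$ and $c$ are absolute constants.

\begin{itemize}
\item \emph{Unknown variances square the cost of poor separation.} If $k\Delta^2\le c$ and $w\le k^{-b}$, then
\begin{equation}\label{eq:main1}
n^*=\frac{\log(1/\delta)}{w^2}\Big(\frac{\Theta(1)}{k\Delta^2}\Big)^{4k-4},
\end{equation}
to be compared with \eqref{eq:known}. For fixed $k$, the exponent $8k-8$ of $1/\Delta$ is sharp for every $w\le1/k$.

\item \emph{The cost saturates when there are many components.} If $k\Delta^2\ge c$, $\Delta$ is small and $w\le k^{-b}$, then for every $\eta>0$,
\begin{equation}\label{eq:main2}
w^{-2}e^{\Omega(1/\Delta^2)}\log(1/\delta)\ \le\ n^*\ \le\ w^{-2-\eta}e^{C_\eta/\Delta^2}\log(1/\delta).
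\end{equation}
The upper bounds in \eqref{eq:main1} and \eqref{eq:main2} hold for all $w$. They are attained by an estimator that knows neither $k$, $\Delta$, $w$ nor the scale of the variances.

\item \emph{Overlapping mixtures of general Gaussians can be resolved at polynomial cost.} For $w=1/k$, polynomially many samples in $k$ identify the order if and only if $\Delta=\Omega(1/\sqrt{\log k})$. If $\Delta=\Omega(\log\log k/\sqrt{\log k})$, the order and the means, to accuracy $\Delta/10$, can be found in polynomial time. This answers the one-dimensional case of the question in \cite{Qiao}.
\end{itemize}

The closest work on unequal variances is \cite{NLRH}. It concerns estimation on compact parameter sets, with constants that depend on the numbers of components. Its bound on the masses of a $k$-component fit to a $k_0$-component mixture involves the power $\Delta^{2(k_0+k)-2}$, so for fixed $k$ the sufficiency of our exponent is what that work leads one to expect. What is new here is the necessity of the exponent for order selection with separated means, the sharp dependence on $k$ and $w$ in \eqref{eq:main1}, and above all the upper bound in \eqref{eq:main2}, in which $k$ does not appear.

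\subsection{Paper Organization and Notations}

Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:upper} the algorithms and their guarantees. Section~\ref{sec:limits} describes what remains open. The longer proofs are in Appendix~\ref{app}.

The letters $c,C$ denote positive absolute constants that may change from line to line, and $\Theta(1)$ is a quantity between two of them. Subscripts indicate any further dependence. We write $\varphi_v$ for the density of $\cN(0,v)$, $\varphi=\varphi_1$, and $Z\sim\cN(0,1)$. The norm $\|\cdot\|_r$ is that of $L^r(\varphi)$. The empirical distribution is $P_n$, and $d_K$ is the Kolmogorov distance. Define polynomials $h_j$ by
\[
e^{xt+vt^2/2}=\sum_{j\ge0}h_j(x,v)\frac{t^j}{j!}.
\]
Then $H_j=h_j(\cdot,-1)$ is the probabilists' Hermite polynomial. A \emph{heat polynomial} is a real linear combination $u$ of the $h_j$, or equivalently a real polynomial solution of $\partial_vu=\frac12\partial_x^2u$. Its degree is its degree in $x$. For $v\ge0$ it satisfies $u(\mu,v)=\E\,u(\mu+\sqrt vZ,0)$.

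\section{Lower Bounds of Sample Complexity for Model Order Selection}\label{sec:lower}

\subsection{Moment-Matched Hard Instances}

A \emph{formal mixture} $\mathsf P$ is a finite list of real triples $(c_i,a_i,s_i)$ with $c_i>0$, thought of as weight, mean and variance. The $s_i$ may be negative. Its generating function is $\mathsf P(t)=\sum_ic_ie^{a_it+s_it^2/2}$. It is \emph{normalized} if $\sum_ic_i=1$ and all $|s_i|\le1$. In that case, for $0<\varepsilon\le1/4$, it defines the GMM
\[
P_\varepsilon=\sum_ic_i\,\cN(\varepsilon a_i,\,1+\varepsilon^2s_i).
\]

With a known variance, Gaussian quadrature matches $2k-3$ moments \cite{LZ}. Here we match $4k-5$ moments, although a mixture of order $k-1$ has only $3k-4$ parameters. The construction starts from a quadrature rule with triple nodes. Each triple node is then realized as the difference of two nearly equal components, one in each mixture.

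\begin{proposition}\label{prop:hard}
There is an absolute constant $b_0\ge1$ with the following property. For $k\ge2$ and $w\le k^{-b_0}$, there are normalized formal mixtures $\mathsf P,\mathsf Q$ with $k$ and $k-1$ components such that $\mathsf P(t)-\mathsf Q(t)=O(t^{4k-4})$ and
\[
\chi^2(Q_\varepsilon\|P_\varepsilon)\le w^2(C\varepsilon)^{8k-8},\qquad 0<\varepsilon\le1/4 .
\]
The components of $\mathsf P$ satisfy $c_i\ge w$, $s_i\le0$, and $|a_i-a_j|\ge c/\sqrt k$ for $i\ne j$.
\end{proposition}

For $k\ge3$ the mixture $\mathsf P$ has all $s_i=0$. The exponent therefore doubles even when the true variances are equal, as long as the competing model may have unequal ones. A second construction covers equal weights.

\begin{proposition}\label{prop:equal}
For every $k\ge2$ there are normalized formal mixtures $\mathsf P,\mathsf Q$ with $k$ and $k-1$ components such that $\chi^2(Q_\varepsilon\|P_\varepsilon)\le(C\varepsilon)^{8k-8}$ for $0<\varepsilon\le1/4$, and $\mathsf P$ has equal weights, distinct means and all $s_i\le0$.
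\end{proposition}

\subsection{A Minimax Lower Bound via Le Cam's Method}

\begin{theorem}\label{thm:lower}
Let $b=b_0+1$. There is an absolute constant $c>0$ such that, for every integer $j$ with $2\le j\le k$ and $j\Delta^2\le c$:
\begin{enumerate}
\item[(a)] if $w\le k^{-b}$, then $n^*\ge w^{-2}\big(c/(j\Delta^2)\big)^{4j-4}\log(1/\delta)$;
\item[(b)] for every $w\le1/k$, we have $n^*\ge\big(c/(j\Delta^2)\big)^{2j-2}\log(1/\delta)$.
\end{enumerate}
Moreover, there is $c_k>0$ such that
\begin{enumerate}
\item[(c)] for every $w\le1/k$ and $\Delta\le c_k$, we have $n^*\ge c_k\Delta^{-(8k-8)}\log(1/\delta)$.
\end{enumerate}
\end{theorem}

Part (a) with $j=k$ is the lower bound in \eqref{eq:main1}. With $j=\lfloor c/(2\Delta^2)\rfloor$ it is the lower bound in \eqref{eq:main2}. Part (b) is the known-variance bound of \cite{LZ,GN}, included for later use.

\section{Estimation Algorithms Based on Heat Polynomials}\label{sec:upper}

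A component is visible if some test function has expectation one under it and zero under the competing components. With a known variance, such a function comes from a Lagrange polynomial \cite{WY,GN}, whose size can be read off from its linear factors. With unequal variances we need a heat polynomial that vanishes at given points $(\mu_j,v_j)$ of the plane. Products of heat polynomials are in general not heat polynomials, so there is no product formula. The following theorem replaces it.

\begin{theorem}[Interpolation by heat polynomials]\label{thm:interp}
Let $m\ge1$, $0<\tau\le1$, $|\mu_0|\le1$ and $0\le v_0\le1$. Let $\cZ$ be a multiset of at most $m$ points of $\R^2$ such that
\begin{equation}\label{eq:density}
\#\{(\mu,v)\in\cZ:\ |\mu-\mu_0|\le r,\ |v-v_0|\le\tau\}\le r\sqrt{m/\tau}\qquad\text{for all }r>0 .
\end{equation}
Then there is a heat polynomial $u$ of degree at most $2m$ such that $u(\mu_0,v_0)=1$, such that $u=\partial_xu=\dots=\partial_x^{q-1}u=0$ at every point of $\cZ$ of multiplicity $q$, and such that
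\[
|u(z,0)|\le(C/\tau)^m\,e^{|z|^2/8}\qquad\text{for all }z\in\mathbb C .
\]
\end{theorem}

The points of $\cZ$ may cluster among themselves in any way allowed by \eqref{eq:density}. In the proof we prescribe a \emph{double} zero at each of them, which leaves the polynomial no room for other double zeros. We then show that a heat polynomial that is very small at a point, together with its derivative, has many double zeros nearby. This is ruled out by \eqref{eq:density}.

\subsection{Algorithm for Model Selection and Upper Bound on Sample Complexity}

\begin{theorem}\label{thm:dist}
Let $P\in\cP^{(k)}_{\Delta,w}$ and $Q\in\cQ^{(k-1)}$. Then
\begin{align}
d_K(P,Q)&\ge w\,\big(c\min\{1,k\Delta^2\}\big)^{2k-2},\label{eq:dist1}\\
d_K(P,Q)&\ge w^{1+\eta}\,e^{-C_\eta/\Delta^2}\qquad\text{for every }\eta>0.\label{eq:dist2}
\end{align}
Inequality \eqref{eq:dist2} also holds when $Q$ is a GMM of any order with $\Delta$-separated means, provided that some mean of $P$ is at distance at least $\Delta/10$ from all means of $Q$.
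\end{theorem}

This yields a finite-sample guarantee for a classical minimum-distance rule (see \cite{Donoho,CK}).

\begin{algorithm}[H]
\caption{Model Selection by Minimum Distance}\label{alg:md}
\Input{samples $X_1,\dots,X_n$, confidence level $\delta$}
$\epsilon_n\gets\sqrt{\log(4/\delta)/(2n)}$\;
\Output{$\widehat k\gets\min\{j:\ \inf_{Q\in\cQ^{(j)}}d_K(P_n,Q)\le\epsilon_n\}$}
\end{algorithm}

\begin{corollary}\label{cor:upper}
For every GMM, Algorithm~\ref{alg:md} overestimates the order with probability at most $\delta/2$. For $P\in\cP^{(k)}_{\Delta,w}$ and any $\eta>0$, it returns $k$ with probability at least $1-\delta/2$ whenever
\begin{equation}\label{eq:upper}
n\ge\frac{\log(1/\delta)}{w^2}\,\min\Big\{\Big(\frac C{\min\{1,k\Delta^2\}}\Big)^{4k-4},\ \ w^{-\eta}e^{C_\eta/\Delta^2}\Big\}.
\end{equation}
In particular, \eqref{eq:upper} implies $\mathcal R_n\le\delta$.
\end{corollary}

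\begin{proof}
By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}, $d_K(P_n,P)\le\epsilon_n$ with probability at least $1-\delta/2$. On this event $\widehat k$ is at most the true order, and $\widehat k<k$ would give $\inf_{Q\in\cQ^{(k-1)}}d_K(P,Q)\le2\epsilon_n$. Under \eqref{eq:upper} this contradicts Theorem~\ref{thm:dist}, applied with $\eta/2$. For the last claim use the test $\mathbf 1\{\widehat k\ge k\}$.
\end{proof}

Together with Theorem~\ref{thm:lower}, this proves \eqref{eq:main1} and \eqref{eq:main2}. The two regimes combine into one formula for the \emph{resolution limit} $\Delta^*=\inf\{\Delta:\mathcal R_n\le\delta\}$.

\begin{corollary}[Resolution limit]\label{cor:res}
Let $N=nw^2/\log(1/\delta)$, and suppose that $N\ge\max\{C,1/w\}$. If $w\le k^{-b}$, or if $k\ge\log N$, then
\[
\Delta^*=\Theta(1)\cdot\frac{N^{-1/(8k-8)}}{\sqrt{\min\{k,\log N\}}}.
\]
For $w=1/k$ and fixed $\delta$, we have $n^*\le k^{O(1)}$ if and only if $\Delta=\Omega(1/\sqrt{\log k})$.
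\end{corollary}

\begin{proof}
If $k\le c\log N$, the first term of \eqref{eq:upper} shows that $\Delta^2=CN^{-1/(4k-4)}/k$ suffices. If $k\ge c\log N$, then $N^{-1/(8k-8)}=\Theta(1)$, and the second term with $\eta=1/2$ shows that $\Delta^2=C/\log N$ suffices.

For the lower bound take $j=\min\{k,\lfloor\log N\rfloor\}$ in Theorem~\ref{thm:lower}. Use (a) if $w\le k^{-b}$. If $k\ge\log N$, use (b) and $n\le N^3\log(1/\delta)$. The last claim follows from \eqref{eq:upper} and from (b) with $j=\lceil\log k\rceil$.
\end{proof}

\begin{remark}[Higher dimensions]
Let $P$ be a GMM on $\R^d$ with $k$ components, $\Delta$-separated means, weights at least $w$ and covariances $0\prec\Sigma_i\preceq I$. A uniform unit vector $\theta\in\R^r$ satisfies $\mathbb P(|\theta_1|\le t)\le t\sqrt r$. By a union bound in the span of the differences of the means, some projection of $P$ to a line has $\Delta k^{-5/2}$-separated means. Apply \eqref{eq:dist1} to that projection. In Algorithm~\ref{alg:md}, replace $d_K$ by the largest discrepancy over half-spaces, and $\epsilon_n$ by the Vapnik--Chervonenkis bound $C\sqrt{(d+\log(1/\delta))/n}$. The order is then identified from $(d+\log(1/\delta))\,w^{-2}(Ck^2/\Delta)^{8k-8}$ samples, which is linear in $d$.
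\end{remark}

\subsection{Estimation of the Means in Polynomial Time}

By the last part of Theorem~\ref{thm:dist}, the second sample size in \eqref{eq:upper} also locates the means. Indeed, any mixture in $\bigcup_j\cP^{(j)}_{\Delta,w}$ within $\epsilon_n$ of $P_n$ has its means within $\Delta/10$ of the true ones, and conversely. Finding such a mixture is a nonconvex problem in about $3k$ variables. Algorithm~\ref{alg:local} solves small local problems instead. Testing one location at a time through a Gaussian window is an idea of \cite{Qiao}.

\begin{algorithm}[H]
\caption{Model Selection and Mean Estimation by Local Moments}\label{alg:local}
\Input{samples $X_1,\dots,X_n$, separation $\Delta$, local size $m$, tolerance $\epsilon$}
\For{each $a\in(\Delta/100)\mathbb Z$ within distance $2$ of a sample}{
$M_i\gets\frac1n\sum_l(X_l-a)^ie^{-(X_l-a)^2/2}$ for $0\le i\le4m$, rounded to accuracy $\epsilon/2$\;
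flag $a$ unless there are real $(b_j,y_j,s_j)_{j=1}^m$ with $|y_j|\ge j\Delta/20$ for all $j$ and $|\sum_jb_jh_i(y_j,s_j)-M_i|\le\epsilon$ for all $i$\;}
\Output{a maximal $\Delta/2$-separated set of flagged points}
\end{algorithm}

\begin{theorem}\label{thm:algo}
Let $P\in\cP^{(k)}_{\Delta,w}$. For suitable $m$ and $\epsilon$ depending only on $\Delta$ and $w$, and with
\[
n=\big\lceil w^{-C}\exp\big(C\Delta^{-2}\log^2(2/\Delta)\big)\log(1/\delta)\big\rceil,
\]
Algorithm~\ref{alg:local} runs in time polynomial in $n$. With probability at least $1-\delta$, it returns exactly $k$ points, one within $\Delta/10$ of each mean.
\end{theorem}

\section{Limitations and Future Work}\label{sec:limits}

First, we do not identify the constant in the exponent of \eqref{eq:main2}, and the two sides differ by a factor $w^{-\eta}$. For $k^{-b}<w\le1/k$, the resolution limit is determined when $k$ is fixed and when $k\ge\log N$, but not up to an absolute constant in between.

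Second, as in \cite{LZ}, the lower bounds allow any mixture of lower order under the null hypothesis. We do not treat a null class that is itself required to be separated.

Third, we do not know an efficient implementation of Algorithm~\ref{alg:md}. Algorithm~\ref{alg:local} needs $\Delta$ and $w$, loses a factor $\log^2(2/\Delta)$ in the exponent, and has large constants. We report no numerical experiments.

Finally, we do not know whether a bound independent of $k$, such as \eqref{eq:dist2}, holds for general covariances in dimension two or more.

\appendix
\section{Proofs and Auxiliary Results}\label{app}

\subsection{Heat Polynomials and Their Folds}

Write $e_j=h_j/\sqrt{j!}$. For complex $x$ and $v$,
\begin{equation}\label{eq:hb}
|e_j(x,v)|\le\exp\Big(|x|\sqrt j+\frac{j|v|}2\Big),\qquad |h_j(x,v)|\le|x|^j\exp\Big(\frac{j^2|v|}{2|x|^2}\Big).
\end{equation}
The first bound is Cauchy's estimate for the generating function on $|t|=\sqrt j$. The second follows from $h_j=\sum_r\frac{j!}{r!(j-2r)!}(v/2)^rx^{j-2r}$. The class of heat polynomials is preserved by translations, by $\partial_x$, and by the scalings $(x,v)\mapsto(sx,s^2v)$, under which $h_j$ is homogeneous of degree $j$.

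Call $(x,v)\in\R^2$ a \emph{fold} of $u$ of multiplicity $\lfloor q/2\rfloor$ if $u(\cdot,v)$ has a zero of order $q\ge2$ at $x$. Folds are always counted with multiplicity. The next lemma is a form of Sturm's principle that heat flow destroys zeros, which is also the principle used in \cite{KMV}. In scale-space theory, folds are known as toppoints and are used to represent signals \cite{Johansen}.

\begin{lemma}\label{lem:folds}
Let $u\ne0$ be a heat polynomial.
\begin{enumerate}
\item[(a)] It has at most $\frac12\deg u$ folds.
\item[(b)] Suppose that the vertical sides of $[x_-,x_+]\times[-1,1]$ contain $S<\infty$ zeros of $u$ and no folds. Let $N(v)$ be the number of zeros of $u(\cdot,v)$ in $[x_-,x_+]$, with multiplicity. Then the rectangle contains at least $\frac12(N(-1)-N(1)-S)$ folds.
\end{enumerate}
Moreover,
\begin{enumerate}
\item[(c)] every multiset of $m$ points of $\R^2$ is exactly the multiset of folds of a heat polynomial of degree $2m$.
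\end{enumerate}
\end{lemma}

\begin{proof}
The leading coefficient of $u(\cdot,v)$ is constant, so its complex zeros move continuously with $v$. Translate a real zero of order $q$ to the origin. Then $s^{-q}u(sx,\pm s^2)\to a\,h_q(x,\pm1)$ as $s\to0$, with $a\ne0$. The zeros of $h_q(\cdot,-1)$ are real and simple. Those of $h_q(\cdot,1)$ are simple and lie on the imaginary axis, and they include $0$ exactly when $q$ is odd. By Hurwitz's theorem and conjugation symmetry, the $q$ zeros near the origin are all real for small $v<0$, and exactly $q\bmod2$ of them are real for small $v>0$.

Thus, as $v$ increases, the number of real zeros drops by two for each fold and does not otherwise change. This gives (a). It also gives (b), since at most one zero leaves the interval at each zero on a vertical side.

For (c), require a zero of order at least $2q$ at each point of multiplicity $q$. These are $2m$ linear conditions on the $(2m+1)$-dimensional space of heat polynomials of degree at most $2m$. By (a), a nonzero solution has degree $2m$ and no further folds.
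\end{proof}

\subsection{From Matched Moments to Divergence}

Given two formal mixtures, match some components of one with distinct components of the other. The \emph{cost} of the matching is the total weight of the unmatched components, plus the sum of $|c_i-c_i'|+c_i|a_i-a_i'|+c_i|s_i-s_i'|$ over the matched pairs. For normalized mixtures the empty matching has cost $2$.

\begin{lemma}\label{lem:chi}
Let $\mathsf P,\mathsf Q$ be normalized formal mixtures with all $|a_i|\le C\sqrt k$ and a matching of cost $\rho$. If $F(t)=\mathsf P(t)-\mathsf Q(t)=O(t^D)$, then $\chi^2(Q_\varepsilon\|P_\varepsilon)\le\rho^2e^{Ck}(4\varepsilon)^{2D}$ for $0<\varepsilon\le1/4$.
\end{lemma}

\begin{proof}
The difference of the densities is
\[
p_\varepsilon(x)-q_\varepsilon(x)=\frac1{2\pi}\int e^{-itx-t^2/2}F(i\varepsilon t)\,dt .
\]
For fixed $x$, it is holomorphic in $\varepsilon$ on $|\varepsilon|\le1/4$ and vanishes to order $D$ at $0$. On this disc $\operatorname{Re}(1+\varepsilon^2s)^{-1}\ge16/17$. Hence $\varphi_{1+\varepsilon^2s}(x-\varepsilon a)$ and its derivatives in $a$ and $s$ are bounded by $e^{Ck-0.4x^2}$ when $|a|\le C\sqrt k$ and $|s|\le1$. By the Schwarz lemma,
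\[
|p_\varepsilon(x)-q_\varepsilon(x)|\le\rho\,|4\varepsilon|^De^{Ck-0.4x^2}.
\]
For real $\varepsilon$ we also have $p_\varepsilon(x)\ge e^{-Ck-0.6x^2}$. Integrating $(p_\varepsilon-q_\varepsilon)^2/p_\varepsilon$ proves the claim.
\end{proof}

\subsection{Proof of Proposition \ref{prop:hard}}

In this proof $X\lesssim Y$ means $X\le k^CY$. By Lemma~\ref{lem:chi}, the bound on $\chi^2$ follows once all $|a_i|\le C\sqrt k$ and there is a matching of cost $\lesssim w$.

For $k=2$, put $s=-(1-2w)/3$. Let $\mathsf P$ consist of $(1-w,0,0)$ and $(w,1,s)$. The coefficient of $t^3$ in $\log\mathsf P(t)$ is $w(1-w)(3s+1-2w)/6=0$. So we may take for $\mathsf Q$ the single component $(1,\,w,\,ws+w(1-w))$, matched with the first component of $\mathsf P$.

From now on let $k\ge3$ and $D=4k-4$, and let $\Pi$ be the space of real polynomials of degree less than $D$.

\paragraph{Step 1: polynomial inequalities.}
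Freud's Markov-type inequality \cite{Freud} states that $\|p'\|_1\le C\sqrt{\deg p}\,\|p\|_1$. For $\deg p\le D$ and real $a$, it implies
\begin{equation}\label{eq:poly}
\sup_x|p(x)|\varphi(x)\le C\sqrt k\|p\|_1,\qquad \|xp\|_1\le C\sqrt k\|p\|_1,\qquad \|p\|_1\le C\sqrt k\|(x-a)p\|_1 .
\end{equation}
The first bound follows from $|p(x)|\le\int_0^1(|p|+|p'|)+|\int_0^x|p'||$, because $\varphi$ decreases in $|x|$. The second follows by integrating by parts on each half-line, using $x\varphi=-\varphi'$. For the third, the first bound shows that an interval of length $c/\sqrt k$ centered at $a$ carries at most half of $\|p\|_1$.

\paragraph{Step 2: a quadrature rule.}
Let $\mathcal B$ be the compact convex set of linear functionals $\sigma$ on $\Pi$ that vanish on odd polynomials and satisfy $|\sigma(p)|\le\frac12\|p\|_1$. For $\sigma\in\mathcal B$, the Hahn--Banach theorem gives an even weight $W$ with $\frac12\varphi\le W\le\frac32\varphi$ and $\int p\varphi+\sigma(p)=\int pW$ on $\Pi$.

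Put $d_i=2$ for $i\in\{\lfloor k/2\rfloor,\ k+1-\lfloor k/2\rfloor\}$ and $d_i=4$ for the other $i\le k$, so that $\sum_id_i=D$. We use the existence and uniqueness theorem for Gaussian quadrature with multiple nodes, due to Tur\'an, Chakalov, Popoviciu, and Ghizzetti and Ossicini \cite{GO,Milo}. For a positive weight and prescribed even $d_i$, it states that there are unique nodes $x_1<\dots<x_k$ and coefficients $\lambda_{ir}$ such that
\begin{equation}\label{eq:rule}
\int pW=\sum_{i=1}^k(L_ip)(x_i)\quad\text{for all }p\in\Pi,\qquad L_i=\sum_{r=0}^{d_i-2}\lambda_{ir}\partial_x^r .
\end{equation}
(The version for a compact interval is enough, because the first $D$ moments of $W$ are those of a positive weight on any sufficiently long interval.) By uniqueness the rule is symmetric about $0$. The two nodes with $d_i=2$ are therefore the nonzero nodes $\pm x_*$ closest to $0$, and they have a common coefficient $\lambda$.

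\paragraph{Step 3: estimates.}
We claim that, uniformly in $\sigma\in\mathcal B$,
\begin{equation}\label{eq:est}
|x_i|\le C\sqrt k,\qquad x_{i+1}-x_i\ge c/\sqrt k,\qquad |\lambda_{ir}|\lesssim\varphi(x_i),\qquad \lambda\gtrsim1 .
\end{equation}
Let $\Omega=\prod_i(x-x_i)^{d_i}\ge0$. By \eqref{eq:rule}, the polynomials $\Omega/(x-x_i)$ and $p_i=\Omega/((x-x_i)(x-x_{i+1}))$ have zero integral against $W$. With $p=\Omega/(x-x_i)^2\ge0$, the first fact reads $x_i\int pW=\int xpW$. So $|x_i|\le C\sqrt k$ by \eqref{eq:poly}. The polynomial $p_i$ is negative exactly on $(x_i,x_{i+1})$, so
\begin{equation}\label{eq:gap}
\int_{x_i}^{x_{i+1}}|p_i|\varphi\ge\tfrac16\|p_i\|_1 .
\end{equation}
With \eqref{eq:poly}, this gives $x_{i+1}-x_i\ge c/\sqrt k$.

Next let $\Omega_i=\Omega/(x-x_i)^{d_i}$. By \eqref{eq:poly} we have $\|p_i\|_1\gtrsim\|\Omega\|_1$. Moreover, \eqref{eq:gap} still holds with $\frac1{12}$ in place of $\frac16$ after removing an interval of length $c/\sqrt k$ next to $x_{i+1}$. On what remains, $|p_i|\lesssim\Omega_i$. Hence $\Omega_i\varphi\gtrsim\|\Omega\|_1$ at some point of $(x_i,x_{i+1})$.

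For $i=k$ the same conclusion holds at some point to the right of $x_k$. Indeed, $p=\Omega/(x-x_k)$ has at least one sixth of $\|p\|_1$ on $(x_k,\infty)$, and by \eqref{eq:poly} at most one twelfth on $\{|x|>C\sqrt k\}$. The same arguments apply to the left of each node. Since $\Omega_i\varphi$ is log-concave between the neighbours of $x_i$, we obtain
\[
\Omega_i(x_i)\varphi(x_i)\gtrsim\|\Omega\|_1 .
\]

Now apply \eqref{eq:rule} to $\Omega_i\cdot(x-x_i)^s$ for $0\le s\le d_i-2$:
\[
\int\Omega_i\,(x-x_i)^s\,W=\sum_{r\ge s}\frac{r!}{(r-s)!}\,\lambda_{ir}\,\Omega_i^{(r-s)}(x_i).
\]
The left side is $\lesssim\|\Omega\|_1$ in absolute value, by \eqref{eq:poly}. The separation of the nodes gives $|\Omega_i'(x_i)|+|\Omega_i''(x_i)|\lesssim\Omega_i(x_i)$. Solving this triangular system, of size at most three, gives $|\lambda_{ir}|\lesssim\varphi(x_i)$.

At $x_i=x_*$ the identity reads $\lambda=\int\Omega_iW/\Omega_i(x_*)$, so $\lambda\gtrsim\varphi(x_*)$ by \eqref{eq:poly}. Finally apply \eqref{eq:rule} to $x^4$, to which a node at $0$ contributes nothing. This gives $\frac32\le\int x^4W\lesssim\varphi(x_*)$, and \eqref{eq:est} is proved.

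\paragraph{Step 4: a fixed point.}
By \eqref{eq:est} and uniqueness, the nodes and coefficients depend continuously on $\sigma$. For $T>0$ define
\[
\sigma'(p)=\sum_{i:\,d_i=4}T\Big(\big(e^{-L_i/T}-1+L_i/T\big)p\Big)(x_i).
\]
By symmetry, $\sigma'$ vanishes on odd polynomials. By Freud's inequality, $L_i$ has norm $\lesssim\varphi(x_i)$ on $(\Pi,\|\cdot\|_1)$. Evaluation at $x_i$ has norm $\lesssim1/\varphi(x_i)$. Hence, if $T\ge k^C$, then $|\sigma'(p)|\lesssim\|p\|_1/T$ and $\sigma\mapsto\sigma'$ maps $\mathcal B$ continuously into itself. Brouwer's theorem gives a fixed point. There \eqref{eq:rule} becomes
\[
\lambda p(x_*)+\lambda p(-x_*)+\sum_{d_i=4}Tp(x_i)=\int p\varphi+\sum_{d_i=4}T\big(e^{-L_i/T}p\big)(x_i),\qquad p\in\Pi .
\]
This says that $\mathsf P(t)-\mathsf Q(t)=O(t^D)$ for the formal mixtures
\[
\mathsf P:\ (\lambda,\pm x_*,0),\ (T,x_i,0);\qquad\quad
\mathsf Q:\ (1,0,1),\ \Big(Te^{-\lambda_{i0}/T},\ x_i-\frac{\lambda_{i1}}T,\ -\frac{2\lambda_{i2}}T\Big),
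\]
where $i$ runs over the $k-2$ indices with $d_i=4$.

Take $T=k^{-C_1}/w$, where $C_1$ is chosen so that $\lambda\ge k^{1-C_1}$ for all $\sigma$. If $b_0$ is large, then $T$ exceeds the required power of $k$, $T\ge\lambda$, and all $|\lambda_{ir}|\le T/2$. Normalize by the total weight $2\lambda+(k-2)T\in[T,kT]$. The weights of $\mathsf P$ become at least $\lambda/(kT)\ge w$. Matching the components with the same index $i$ costs $\lesssim1/T\lesssim w$. \qed

\subsection{Proof of Proposition \ref{prop:equal}}

We use a theorem of Karlin and Szeg\H{o} \cite[Theorems 1 and 2]{KS}: the Wronskian of $H_j,\dots,H_{j+l-1}$ has no real zero if $l$ is even, and exactly $j$ simple real zeros if $l$ is odd.

Let $D=4k-4$. We construct by induction formal mixtures $\mathsf P$ and $\mathsf Q$ with the following properties:
\begin{itemize}
\item $\mathsf P$ has $k$ components with unit weights and distinct means, and $\mathsf Q$ has $k-1$ components;
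\item $F(t)=\mathsf P(t)-\mathsf Q(t)=O(t^D)$;
\item the first $D$ Taylor coefficients of $F$ have an invertible Jacobian with respect to some $D$ of the parameters, none of which is a weight of $\mathsf P$.
\end{itemize}
For $k=2$ take $F=e^t+e^{-t}-2e^{t^2/2}$. Vary the three parameters of $\mathsf Q$ and the first variance of $\mathsf P$. The Jacobian is invertible because $e^{t^2/2}$, $te^{t^2/2}$, $t^2e^{t^2/2}$ and $t^2e^t$ are independent modulo $t^4$.

For the inductive step, let $\beta$ be the coefficient of $t^D$ in $F$. We first show that $\beta\ne0$. Some point $(a_i,s_i)$ of $\mathsf P$ differs from all $2k-2$ other points. By Lemma~\ref{lem:folds}(c), there is a heat polynomial $u$ of degree $D$ with folds at the others but not at this one. So $u$ or $\partial_xu$ has different weighted sums over $\mathsf P$ and $\mathsf Q$. This is impossible if $F=O(t^{D+1})$.

Given $y\in\R^D$ and small $\theta$, adjust the $D$ parameters so that the coefficient of $t^j$ in $F$ is $\theta^{D-j}y_j$ for $j<D$. Given $x\in\R$ and a real polynomial $\alpha$ of degree at most two, put
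\[
\widetilde F(t)=F(\theta t)+e^{xt-t^2/2}-e^{xt-t^2/2+\theta^D\alpha(t)} .
\]
This is a difference of formal mixtures with $k+1$ and $k$ components. The Taylor coefficients of $\theta^{-D}\widetilde F$ extend smoothly to $\theta=0$, where they are those of
\[
\sum_{j<D}y_jt^j+\beta t^D-\sum_{j\ge0}\big(\alpha(\partial_x)H_j\big)(x)\frac{t^j}{j!}.
\]
Choose a real zero $x\ne0$ of the Wronskian of $H_{D+1},H_{D+2},H_{D+3}$. Then choose $\alpha\ne0$ with $(\alpha(\partial_x)H_j)(x)=0$ for these three indices. The Wronskians of orders two and four do not vanish, so $\deg\alpha=2$ and $(\alpha(\partial_x)H_D)(x)\ne0$. Scaling $\alpha$ and choosing $y$ makes the first $D+4$ coefficients vanish.

Their Jacobian in $(y,\alpha,x)$ is block triangular, with an identity block for $y$. The other block is invertible, because $1,t,t^2,t\alpha(t)$ form a basis of the cubic polynomials and the Wronskian of $H_D,\dots,H_{D+3}$ is nonzero. The implicit function theorem gives a solution with invertible Jacobian for small $\theta>0$. For such $\theta$, the variables $(y,\alpha,x)$ are local coordinates for the $D$ old parameters, the new mean of $\mathsf P$ and the three new parameters of $\mathsf Q$. The old means of $\mathsf P$ are distinct and $O(\theta)$, while the new one is close to $x\ne0$. This completes the induction.

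Finally, divide the weights by $k$, subtract a common constant from all $s_i$, and rescale $t$, so that $|a_i|\le1$ and $-1\le s_i\le0$. Apply Lemma~\ref{lem:chi} with $\rho=2$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

For $P\in\cP^{(k)}_{\Delta,w}$ and $Q\in\cQ^{(k-1)}$, the two-point bound \cite[Lemma 2.6]{Tsybakov} gives
\[
\mathcal R_n\ge\tfrac12e^{-nD_{\mathrm{KL}}(Q\|P)}\ge\tfrac12e^{-n\chi^2(Q\|P)}.
\]
Since $\delta\le1/4$, it follows that $n^*\ge\log(1/\delta)/(2\chi^2(Q\|P))$. If $j<k$, a pair of orders $j$ and $j-1$ can be completed by mixing both members with the same $k-j$ distant, equally weighted components. By convexity this does not increase $\chi^2$.

For (a), use Proposition~\ref{prop:hard} with order $j$, weight bound $2w$ and $\varepsilon=C\sqrt j\,\Delta$. Give the added components total weight $1/2$.

For (b), let $\mathsf P$ be uniform on $j$ points with spacing $1/\sqrt j$ centered at $0$, and let $\mathsf Q$ be its Gaussian quadrature with $j-1$ nodes, all with $s_i=0$. Apply Lemma~\ref{lem:chi} with $D=2j-2$ and $\varepsilon=\sqrt j\,\Delta$. Give the added components total weight $1-j/k$.

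For (c), use Proposition~\ref{prop:equal} with $\varepsilon=C_k\Delta$. \qed

\subsection{Proof of Theorem \ref{thm:interp}}

The polynomial $h_\nu$ has $\lfloor\nu/2\rfloor$ folds at the origin. The key lemma says that a fixed fraction of them survives a large perturbation by terms of nearby degree. Put $A=25$.

\begin{lemma}\label{lem:key}
There are absolute constants $\epsilon>0$ and $B>1$ with the following property. Let $\nu\ge2$, and let $u=\sum_j\beta_je_j$ be a heat polynomial with $\beta_\nu=1$, all $|\beta_j|\le1$, and
\[
|\beta_j|\le B^{-\nu-j}\qquad\text{whenever }|j-\nu|>\epsilon\nu .
\]
Then $u$ has at least $\nu/8$ folds in $[-2A\sqrt\nu,2A\sqrt\nu]\times[-1,1]$.
\end{lemma}

\begin{proof}
We choose $\epsilon\le1/100$ in Step 3, and then take $B$ large. Let $l=\lfloor\epsilon\nu\rfloor$. Write $u=u_0+u_1$, where $u_0$ collects the terms with $|j-\nu|\le l$. By \eqref{eq:hb} and $\partial_xe_j=\sqrt j\,e_{j-1}$,
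\begin{equation}\label{eq:crude}
|e_j(x,v)|+|\partial_xe_j(x,v)|\le C^{\nu+j}\qquad\text{for }|x|\le2A\sqrt\nu\text{ and complex }|v|\le3 .
\end{equation}

\emph{Step 1: $u(\cdot,-1)$ has at least $\nu-l$ sign changes in $I=(-A\sqrt\nu,A\sqrt\nu)$.}
For a polynomial $p=a\prod_i(x-r_i)$, put $[p]=|a|\prod_i(\sqrt\nu+|r_i|)$. This quantity is multiplicative. If $\deg p\le3\nu$, then
\begin{equation}\label{eq:mult}
e^{-10\nu}[p]\le\|p\|_1\le\|p\|_2\le e^{10\nu}[p].
\end{equation}
The upper bound follows from $|p(x)|\le[p]e^{3\sqrt\nu|x|}$. The lower bound follows from Jensen's inequality on $[-\sqrt\nu,\sqrt\nu]$, where the mean of $\log|x-r|$ is at least $\log(\sqrt\nu+|r|)-3$ for every complex $r$.

Let $f_i=u_i(\cdot,-1)$. The $e_j(\cdot,-1)$ are orthonormal, so $\|f_0\|_2\ge1$ and $\|f_1\|_2\le2B^{-\nu}$. Suppose that the claim fails. Then some polynomial $\omega\ne0$ of degree less than $\nu-l$ satisfies $(f_0+f_1)\omega\ge0$ on $I$. By orthogonality, $\int f_0\omega\varphi=0$. So the negative part of $f_0\omega$ carries half of its norm, and
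\[
\tfrac12\|f_0\omega\|_1\le\int_I|f_1\omega|\varphi+\int_{I^c}|f_0\omega|\varphi\le2B^{-\nu}\|\omega\|_2+e^{-A^2\nu/4}\|f_0\omega\|_2 .
\]
By \eqref{eq:mult}, $\|\omega\|_2\le\|f_0\|_2\|\omega\|_2\le e^{30\nu}\|f_0\omega\|_1$ and $\|f_0\omega\|_2\le e^{20\nu}\|f_0\omega\|_1$. For large $B$ this is a contradiction.

\emph{Step 2: $u(\cdot,1)$ has at most $4l+1$ zeros in $[-2A\sqrt\nu,2A\sqrt\nu]$, with multiplicity.}
Let $\mathcal L=\partial_x^2+x\partial_x$. Homogeneity and the heat equation give $\mathcal Le_j(\cdot,1)=j\,e_j(\cdot,1)$. For the same reason, when $j\ge1$, the positive function $\psi(x)=\E(x+Z)_+^j$ satisfies $\mathcal L\psi=j\psi$. Hence
\[
(\mathcal L-j)f=\frac1{\psi e^{x^2/2}}\Big(\psi^2e^{x^2/2}\,(f/\psi)'\Big)'.
\]
By Rolle's theorem, $\mathcal L-j$ lowers the number of zeros on an interval by at most two. It therefore suffices to show that
\[
f=\prod_{0<|j-\nu|\le l}\frac{\mathcal L-j}{\nu-j}\;u(\cdot,1)=e_\nu(\cdot,1)+\sum_{|i-\nu|>l}\theta_i\beta_i\,e_i(\cdot,1)
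\]
has at most one zero in the interval. Here
\[
|\theta_i|=\prod_{q=1}^l\frac{(i-\nu)^2-q^2}{q^2}\le\Big(\frac{|i-\nu|^l}{l!}\Big)^2\le e^{2|i-\nu|}.
\]
By \eqref{eq:crude}, the sum over $i$ and its derivative are at most $(C/B)^\nu$ in absolute value. For even $j$ we have $e_j(x,1)\ge(j-1)!!/\sqrt{j!}\ge2^{-j}$ on $\R$. So, for large $B$, we have $f>0$ on the interval if $\nu$ is even, and $f'>0$ there if $\nu$ is odd.

\emph{Step 3: there are $x_\pm\in\pm[A\sqrt\nu,2A\sqrt\nu]$ such that each segment $\{x_\pm\}\times[-1,1]$ contains no fold and at most $\nu/20$ zeros of $u$.}
Write $x=A\sqrt\nu\,y$ with $1\le|y|\le2$, and put $M(x)=|x|^\nu/\sqrt{\nu!}\ge1$. Then $|u_0(x,0)|=M(x)|y|^{-l}|p(y)|$, where $\deg p\le2l$ and the coefficient of $y^l$ in $p$ is one. The coefficients of a polynomial of degree at most $2l$ are at most $C^l$ times its maximum modulus on $[1,2]$, and likewise on $[-2,-1]$. So on each side there is a point $x$ with
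\[
|u_0(x,0)|\ge C^{-l}M(x).
\]
For $|j-\nu|\le l$ we have $|x|^j/\sqrt{j!}\le(2A)^lM(x)$, because $\nu^j/j!\le\nu^\nu/\nu!$. For complex $|v|\le3$, the second bound in \eqref{eq:hb} therefore gives
\[
|u_0(x,v)|\le(2l+1)(2A)^le^{6\nu/A^2}M(x)\le(6A)^le^{\nu/100}M(x).
\]
Also $|u_1(x,v)|\le(C/B)^\nu$ by \eqref{eq:crude}. For large $B$ we conclude that
\[
\max_{|v|\le3}|u(x,v)|<1.01\,C^le^{\nu/100}\,|u(x,0)| .
\]
There are finitely many folds, so we may move $x$ slightly to avoid them. By Jensen's formula, $u(x,\cdot)$ has at most $0.01+l\log C+\nu/100$ zeros in $|v|\le1$. This is at most $\nu/20$ if $\epsilon$ is small.

\emph{Conclusion.} By Lemma~\ref{lem:folds}(b), twice the number of folds in $[x_-,x_+]\times[-1,1]$ is at least $(\nu-l)-(4l+1)-\nu/10$. Since $l\le\nu/100$ and $1\le\nu/2$, this is at least $\nu/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:interp}]
Work first in the coordinates $((x-\mu_0)/\sqrt\tau,\,(v-v_0)/\tau)$. Condition \eqref{eq:density} then says that $[-r,r]\times[-1,1]$ contains at most $r\sqrt m$ points of $\cZ$. By Lemma~\ref{lem:folds}(c), let $U=\sum_{j\le2m}\beta_je_j$ be a nonzero heat polynomial whose folds are exactly $\cZ$.

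We select a dominant term as in Wiman--Valiron theory \cite{Hayman}. Let $K=50Am$, and let $\Lambda\ge1$ be a large absolute constant. Choose $\nu$ to maximize $|\beta_j|(j!/K^j)^\Lambda$ over $j$. We claim that $\nu\le1$.

Suppose that $\nu\ge2$, and put $s=((\nu+\frac12)/K)^\Lambda\le2\nu/K\le1$. The coefficient of $e_j$ in the heat polynomial $U(sx,s^2v)/(\beta_\nu s^\nu)$ is one for $j=\nu$. By the choice of $\nu$, its absolute value is at most $\pi_j^\Lambda$ for every $j$, where
\[
\pi_j=\Big(\nu+\frac12\Big)^{j-\nu}\frac{\nu!}{j!}\le\prod_{i=1}^{|j-\nu|}\Big(1+\frac{i-1/2}{\nu+1/2}\Big)^{-1}\le1 .
\]
If $|j-\nu|>\epsilon\nu$, the factors with $i\ge|j-\nu|/2$ give $\pi_j\le(1+\epsilon/5)^{-|j-\nu|/2}$. In that case also $\nu+j\le(1+2/\epsilon)|j-\nu|$. So $\pi_j^\Lambda\le B^{-\nu-j}$ once $\Lambda$ is large in terms of $\epsilon$ and $B$.

By Lemma~\ref{lem:key}, $U$ has at least $\nu/8$ folds with $|x|\le2As\sqrt\nu$ and $|v|\le s^2\le1$. All of them are points of $\cZ$. Since $\nu\le2m$, this gives
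\[
\frac\nu8\le2As\sqrt{\nu m}\le\frac{4\sqrt2\,A\,\nu m}K<\frac\nu8 ,
\]
a contradiction.

Thus $\nu\in\{0,1\}$, and $|\beta_j|\le(K^j/j!)^\Lambda|\beta_\nu|\le e^{\Lambda K}|\beta_\nu|$ for all $j$. Let $u=\partial_x^\nu U/\beta_\nu$. It equals one at the origin, and its coefficients $\gamma_j$ in the basis $e_j$ satisfy $|\gamma_j|\le C^m$. At a point of $\cZ$ of multiplicity $q$, it vanishes to order at least $2q-1\ge q$. In the original coordinates,
\[
u(z,0)=\sum_{j\le2m}\gamma_j\,\tau^{-j/2}e_j(z-\mu_0,-v_0).
\]
The stated bound follows from \eqref{eq:hb} and $|z|\sqrt{2m}\le|z|^2/8+4m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dist}}

\paragraph{Step 1: choice of a component.}
Put $\kappa=14/\Delta$. We find a component $(w_0,\mu_0,v_0)$ of $P$ such that
\begin{equation}\label{eq:count}
\#\{\text{other components of }P\text{ or }Q\text{ with mean in }[\mu_0-r,\mu_0+r]\}\le\kappa r\qquad\text{for all }r>0 .
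\end{equation}
To each mean of $P$ that has a mean of $Q$ at distance less than $\Delta/2$, assign one such component of $Q$ as its partner. Distinct means receive distinct partners. Let $S$ be the set of means of $P$ without a partner, and let $T$ be the multiset of means of the unused components of $Q$. Then $|T|<|S|$.

We claim that some $\mu_0\in S$ has at most $8r/\Delta$ points of $T$ within distance $r$, for every $r>0$. Otherwise each point of $S$ is the center of a closed interval $I$, of some radius $r$, with $|T\cap I|>8r/\Delta$. Necessarily $r\ge\Delta/2$, so
\[
|S\cap I|\le2r/\Delta+1\le4r/\Delta<\tfrac12|T\cap I| .
\]
Pass to a subfamily with the same union in which no point lies in three intervals. Summing over it gives $|S|<|T|$, a contradiction.

Within distance $r$ of this $\mu_0$ there are at most $2r/\Delta$ other means of $P$. A partner within distance $r$ requires $r\ge\Delta/2$, so it belongs to a mean of $P$ within distance $2r$. There are at most $4r/\Delta$ of those. This proves \eqref{eq:count}.

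In the last case of the theorem, take the given mean as $\mu_0$. The count is zero for $r<\Delta/10$, and at most $4r/\Delta+1\le\kappa r$ otherwise.

\paragraph{Step 2: a Gaussian window.}
Translate so that $\mu_0=0$. For a heat polynomial $u$, put $g=u(\cdot,0)$ and $G(x)=g(x)e^{-x^2/2}$. Completing the square gives
\begin{equation}\label{eq:window}
\int G\,d\cN(\mu,v)=\frac{e^{-\mu^2/(2+2v)}}{\sqrt{1+v}}\;u(\mu',v'),\qquad(\mu',v')=\Big(\frac\mu{1+v},\frac v{1+v}\Big).
\end{equation}
We apply Theorem~\ref{thm:interp} at $(0,v_0')$ with $\tau\le1/4$. Note that $v_0'\le1/2$. If $|v'-v_0'|\le1/4$, then $v\le3$ and so $|\mu|\le4|\mu'|$. By \eqref{eq:count}, the points $(\mu',v')$ of the other components therefore satisfy \eqref{eq:density} whenever
\begin{equation}\label{eq:cond}
16\kappa^2\tau\le m .
\end{equation}
The chosen component contributes at least $w/\sqrt2$ to $\int G\,d(P-Q)$. By Theorem~\ref{thm:interp} and Cauchy's estimate for $g'$,
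\[
|G(x)|\le Ee^{-x^2/4},\qquad\int|G'|\le E,\qquad\|g\|_2\le E,\qquad\text{where }E=(C/\tau)^m .
\]
Integration by parts gives $|\int G\,d(P-Q)|\le E\,d_K(P,Q)$.

\paragraph{Step 3: proof of \eqref{eq:dist1}.}
Let $\cZ$ consist of the points $(\mu',v')$ of all other components. Take $m=2k-2$ and $\tau=\min\{1/4,\,m/(16\kappa^2)\}\ge c\min\{1,k\Delta^2\}$. Only the chosen component contributes, so $w/\sqrt2\le(C/\tau)^md_K(P,Q)$.

\paragraph{Step 4: proof of \eqref{eq:dist2}.}
Let $J\ge2\kappa^2$ be an integer, $m=2J$ and $\tau=1/4$. Then \eqref{eq:cond} holds, and we may take $E=e^{C_2J}$ with an absolute $C_2\ge1$. Let $\cZ$ consist of the points $(\mu',v')$ of the at most $J$ other components with $|\mu|\le J/\kappa$, together with $J$ copies of $(0,1)$. These copies are not counted in \eqref{eq:density}. Put
\[
\Gamma=C_2\Big(1+\frac1\eta\Big),\qquad V=e^{2\Gamma},\qquad J=\Big\lceil\Gamma(4+2V)\kappa^2+\frac\eta{C_2}\log\frac{16}w\Big\rceil .
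\]
Consider a remaining component, so that $|\mu|>J/\kappa$. If $v\le V$, then
\[
\Big|\int G\,d\cN(\mu,v)\Big|\le Ee^{-\mu^2/(4+2V)}\le Ee^{-\Gamma J}.
\]
If $v>V$, let $f=\sqrt{2\pi}\,\varphi_v(\cdot-\mu)$, so that the integral equals $\int gf\varphi$. The condition at $(0,1)$ gives $\int gH_i\varphi=\int g^{(i)}\varphi=\partial_x^iu(0,1)=0$ for $i<J$. By Fourier inversion,
\[
\Big|\int fH_i\varphi\Big|\le\sup|f^{(i)}|\le V^{-i/2}\,\E|Z|^i\le V^{-i/2}\sqrt{i!}.
\]
Parseval's identity now gives $|\int gf\varphi|\le2EV^{-J/2}=2Ee^{-\Gamma J}$.

By the choice of $J$, we have $Ee^{-\Gamma J}=e^{-C_2J/\eta}\le w/16$. The weights of $P$ and $Q$ sum to two, so the remaining components contribute at most $w/4$ in total. Therefore
\[
d_K(P,Q)\ge\frac w{3E}\ge w^{1+\eta}e^{-C_\eta/\Delta^2}. \tag*{\qed}
\]

\subsection{Proof of Theorem \ref{thm:algo}}

Take $m=\lceil C_4(\Delta^{-2}\log(2/\Delta)+\Delta^{-1}\sqrt{\log(1/w)})\rceil$ and $\epsilon=wC_3^{-m}/4$. Here $C_3$ is the absolute constant specified below, and $C_4$ is large in terms of it. Then $m^2\Delta^2$ exceeds a large multiple of $m\log m+\log(1/w)$, and
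\begin{equation}\label{eq:msize}
m\log m\le m^2\Delta^2\le C\big(\Delta^{-2}\log^2(2/\Delta)+\log(1/w)\big).
\end{equation}
With probability at least $1-\delta$, we have $d_K(P_n,P)\le\epsilon_n$, with $\epsilon_n$ as in Algorithm~\ref{alg:md}, and every mean has a sample within distance one. Assume that this event holds.

Fix a grid point and translate it to $0$. Order the components by $|\mu_j|$, so that $|\mu_j|\ge(j-1)\Delta/2$. By \eqref{eq:window}, the $j$-th component contributes $b_j^*h_i(\mu_j',v_j')$ to $\int x^ie^{-x^2/2}dP$, where $b_j^*$ does not depend on $i$ and $|\mu_j'|\ge|\mu_j|/2$. For $i\le4m$, the function $x^ie^{-x^2/2}$ is bounded by $(8m)^{2m}e^{-x^2/4}$ and has total variation at most $4(8m)^{2m}$. By the choice of $m$ and $n$,
\begin{equation}\label{eq:fit}
\Big|M_i-\sum_{j\le m}b_j^*h_i(\mu_j',v_j')\Big|\le\frac\epsilon2+4(8m)^{2m}\big(\epsilon_n+e^{-m^2\Delta^2/24}\big)\le\epsilon .
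\end{equation}
If $k<m$, complete the sum with distant terms of weight zero.

Suppose that no mean is within $\Delta/10$ of the grid point. Then $|\mu_j'|\ge j\Delta/20$ for all $j$, so by \eqref{eq:fit} the point is not flagged.

Suppose instead that $|\mu_1|\le\Delta/200$ and that the point is not flagged. Let $\cZ$ consist of the fitted points $(y_j,s_j)$ and the points $(\mu_j',v_j')$ with $2\le j\le m$. At most $80r/\Delta\le r\sqrt{2m}$ of them have first coordinate within $r$ of $\mu_1'$. Apply Theorem~\ref{thm:interp} at $(\mu_1',v_1')$, with $2m$ in place of $m$ and $\tau=1$. By Cauchy's estimate, the resulting $u=\sum_{i\le4m}g_ih_i$ has $\sum_i|g_i|\le C_3^m$. The fitted moments differ from the sums in \eqref{eq:fit} by at most $2\epsilon$. Pairing the differences with $(g_i)$ gives $b_1^*\le2\epsilon C_3^m=w/2$. But $b_1^*\ge0.7w$ by \eqref{eq:window}, a contradiction.

So every mean has a flagged point next to it, and every flagged point is within $\Delta/10$ of a mean. A maximal $\Delta/2$-separated set of flagged points thus contains exactly one point for each mean.

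Finally, there are $O(n/\Delta)$ feasibility problems, each with $O(m)$ polynomial inequalities of degree $O(m)$ in $3m$ real variables. A system of $s$ inequalities of degree $d$ in $r$ variables can be decided in time $(sd)^{O(r)}$ times a polynomial in the bit length \cite{Renegar}. By \eqref{eq:msize}, the total time is polynomial in $n$. \qed

\end{document}
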